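# Off-diagonal weights are necessary in Gaussian Markov transition models of smooth anharmonic Brownian dynamics

Claude

*Autonomous unpublished manuscript*

A Gaussian Markov transition model (GMTM) writes the symmetrized transition density of a reversible process as $\sum_{ij}W_{ij}\mathcal N_i(x)\mathcal N_j(y)$. We ask whether the weight matrix can be taken diagonal when the number, means and covariances of the Gaussians are unrestricted. We answer this for Brownian dynamics on $\mathbb R^d$ with constant diffusion and a smooth potential whose Boltzmann density is normalizable. At any given lag time, diagonal GMTMs can approximate the propagator if and only if the potential is quadratic. This holds even for weak convergence, and needs no growth or analyticity assumption. For every other such potential, diagonal models lose a positive amount of log-likelihood per step, uniformly in the model order. At short lag times $\tau$ we bound this loss from below by an explicit multiple of $\tau^6$. It also follows that the Gibbs state of a quantum particle in a smooth, confining, anharmonic potential is not a mixture of real Gaussian wave functions at any temperature.

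## I. INTRODUCTION

The slow kinetics of a molecule are encoded in the leading eigenpairs of its Markov propagator. Markov state models [1] and the variational approach [2] estimate them by projection onto a basis. Wu and Noé [3] proposed to fit the symmetrized transition density itself by a nonnegative combination of products of Gaussians, and showed that these GMTMs are universal approximators. A similar theorem holds for their neural network successors [4].

A GMTM with $m$ Gaussians has of order $m^2$ weights, and Ref. 3 lists sparse weight matrices as a subject for further work. The most attractive sparsity pattern is the diagonal one, which leaves $m$ weights and guarantees nonnegative eigenvalues. There is also a reason to expect that it costs nothing. Conditioning a diffusion on its position at half the lag time writes its kernel as a diagonal mixture of nonnegative functions. The question is whether some such decomposition consists of Gaussians.

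Diagonal decompositions have been studied in two other settings. In statistics they are two-step Gibbs samplers, and several classical diffusions have this form with components from an exponential family [5,6]. In quantum mechanics they are mixtures of pure states. The Gaussian wave packet method [7] approximates a Gibbs state by a mixture of real Gaussians and is exact for harmonic potentials. Hudson's theorem [8] characterizes Gaussians among pure states, while for mixed states there are necessary conditions and witnesses [9,10]. For local fermionic Hamiltonians, Gibbs states are exactly mixtures of Gaussian states at high temperature [11] or weak interaction [12]. Since high temperature corresponds to a short lag, one might expect a lag below which diagonal GMTMs suffice. We know of no earlier result that determines for which potentials and lags they do.

In this paper we show that no such lag exists for a smooth anharmonic potential. The main difficulty is that the Gaussians may be arbitrarily narrow and anisotropic, so their mixtures need not be analytic, or even continuous. We show that the diagonal structure and the equation of motion together force analyticity, and then a growth bound.

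## II. SYMMETRIZED PROPAGATORS OF BROWNIAN DYNAMICS

Throughout, $V\in C^\infty(\mathbb R^d)$ and $\pi=e^{-V}$ is a probability density. We consider

$$dx_t=-\nabla V(x_t)\,dt+\sqrt2\,dB_t. \tag{1}$$

Any temperature and any constant positive definite diffusion matrix reduce to this case by a linear change of coordinates, which preserves Gaussians.

Let $p_\tau(y|x)$ be the transition density and $\phi_1=\sqrt\pi$. The symmetrized transition density $s_\tau(x,y)=\phi_1(x)p_\tau(y|x)/\phi_1(y)$ is the kernel of

$$\mathcal S_\tau=e^{-\tau H},\qquad H=-\Delta+U,\qquad U=\tfrac14|\nabla V|^2-\tfrac12\Delta V \tag{2}$$

on $L^2(\mathbb R^d)$. Here $H$ is the Friedrichs extension of the form $\langle f,Hf\rangle=\int|\nabla(f/\phi_1)|^2\pi$. Thus $H\ge0$, and its null space is spanned by $\phi_1$. In particular, for every $\eta\in C_c^\infty$ with $\|\eta\|_2=1$,

$$\int U(c+x)\,\eta(x)^2\,dx\ge-\|\nabla\eta\|_2^2\qquad\text{for all }c. \tag{3}$$

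The semigroup property gives the diagonal decomposition mentioned above:

$$s_\tau(x,y)=\int s_{\tau/2}(x,z)\,s_{\tau/2}(y,z)\,dz. \tag{4}$$

## III. DIAGONAL GAUSSIAN MARKOV TRANSITION MODELS

### A. Model definition

A GMTM [3] is an operator $\hat{\mathcal S}$ with kernel

$$\hat s(x,y)=\frac1Z\sum_{i,j\le m}W_{ij}\,\mathcal N(x|\mu_i,\Sigma_i)\,\mathcal N(y|\mu_j,\Sigma_j), \tag{5}$$

where $W$ is symmetric and entrywise nonnegative, and $Z$ makes $\|\hat{\mathcal S}\|=1$. If $\hat\phi_1$ is its positive eigenfunction, its transition density is $\hat p(y|x)=\hat s(x,y)\hat\phi_1(y)/\hat\phi_1(x)$. We call the model *diagonal* if $W$ is diagonal.

It is convenient to write

$$\chi_\theta(x)=\exp\left(b\cdot x-\tfrac12x^\top Ax\right),\qquad \theta=(A,b)\in\Theta=\{A\succeq0\}\times\mathbb R^d,$$

and to drop the subscript. A diagonal GMTM has a kernel of the form

$$s(x,y)=\int_\Theta\chi(x)\chi(y)\,d\nu \tag{6}$$

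with a finitely supported measure $\nu$. We will often use the identities

$$\chi(c+u)=\chi(c)\,e^{(b-Ac)\cdot u-u^\top Au/2},\qquad \chi(c+u)\chi(c-u)=\chi(c)^2e^{-u^\top Au}. \tag{7}$$

### B. Dynamics that can be approximated

We say that $\hat{\mathcal S}_n\to\mathcal S$ *weakly* if $\langle f,\hat{\mathcal S}_nh\rangle\to\langle f,\mathcal Sh\rangle$ for all $f,h\in L^2$. The orders, means and covariances may vary freely with $n$.

**Theorem 1.** *For $V$ as in Sec. II and any fixed $\tau>0$, the following are equivalent:*

1. *$V$ is a quadratic polynomial.*
2. *There are diagonal GMTMs with $\|\hat s_n-s_\tau\|_2\to0$.*
3. *There are diagonal GMTMs converging weakly to $\mathcal S_\tau$.*

*Proof.* If $V$ is quadratic, Mehler's formula shows that each $s_{\tau/2}(\cdot,z)$ is a Gaussian. The integrand of (4) is then a continuous $L^2(\mathbb R^{2d})$-valued function of $z$, with integrable norm $s_\tau(z,z)$. Finite positive sums therefore approximate it, and their normalization constants tend to 1. So 1 implies 2, which implies 3. The remaining implication is the case $g(\kappa)=e^{-\tau\kappa}$ of Theorem 2. □

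The obstruction persists if the model is allowed to have wrong eigenvalues, provided that they decay fast.

**Theorem 2.** *Let $V$ be as in Sec. II. Let $g:[0,\infty)\to[0,1]$ be a Borel function with $g(0)=1$ and*

$$\sup_{\kappa\ge0}\,g(\kappa)e^{\sigma\sqrt\kappa}<\infty\qquad\text{for every }\sigma>0. \tag{8}$$

*If $g(H)$ is a weak limit of diagonal GMTMs, then $V$ is quadratic.*

*Proof.* See the supplementary material, Secs. A–F. □

The proof first represents the limit in the form (6). Placing $y$ far away on a line through $x$ then continues $U$ meromorphically along that line. A wave equation in the imaginary direction excludes poles. Finally, an estimate for logarithmic derivatives shows that $U$ is a polynomial, and Gaussian tails limit its degree.

**Remark 1.** Theorem 2 covers truncated spectral expansions, for which $g(\kappa)=e^{-\tau\kappa}1_{\kappa\le\kappa_0}$. Discarding the fast processes therefore does not help.

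**Remark 2.** A nonnegative spectrum can be imposed at no cost. If $s_{\tau/2}\in L^2$, Gaussian smoothing and Riemann sums approximate it by models (5). Their squares converge to $\mathcal S_\tau$. They are GMTMs with positive semidefinite weight matrices proportional to $WOW$, where $O$ is the overlap matrix of the Gaussians.

### C. Eigenpairs of diagonal models

Finitely many eigenpairs already detect the obstruction.

**Corollary 1.** *Suppose that $V$ is not quadratic and that $\mathcal S_\tau$ is compact, with orthonormal eigenbasis $\phi_i$ and eigenvalues $\lambda_i$. There is an $n$ such that no diagonal GMTM, of any order, has eigenpairs satisfying*

$$|\hat\lambda_i-\lambda_i|+\|\hat\phi_i-\phi_i\|_2\le1/n\qquad\text{for all }i\le n.$$

*Proof.* Otherwise there are diagonal models with $\|\hat{\mathcal S}_n\phi_i-\lambda_i\phi_i\|_2\le2/n$ for $i\le n$. They have norm 1, so they converge strongly to $\mathcal S_\tau$. This contradicts Theorem 1. □

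## IV. CONSEQUENCES FOR ESTIMATION

### A. Likelihood of diagonal models

On equilibrium data, the smallest expected loss of log-likelihood per step is

$$\mathcal K(\tau)=\inf\iint\pi(x)p_\tau(y|x)\log\frac{p_\tau(y|x)}{\hat p(y|x)}\,dx\,dy, \tag{9}$$

where the infimum runs over diagonal GMTMs of all orders.

Let $d\mu=\phi_1(x)s_\tau(x,y)\phi_1(y)\,dx\,dy$ and $r=\log(\hat s/s_\tau)$. Symmetrizing in $x$ and $y$ shows that the integral in (9) equals $-\int r\,d\mu$. Moreover, $\int e^r\,d\mu=\langle\phi_1,\hat{\mathcal S}\phi_1\rangle\le1$. Hence

$$-\int r\,d\mu\ \ge\ \int(e^r-1-r)\,d\mu\ \ge\ \iint\phi_1(x)\phi_1(y)\left(\sqrt{\hat s}-\sqrt{s_\tau}\right)^2dx\,dy. \tag{10}$$

**Corollary 2.** *If $V$ is not quadratic, then $\mathcal K(\tau)>0$ for every $\tau>0$.*

*Proof.* If $\mathcal K(\tau)=0$, then (10) gives diagonal models converging to $s_\tau$ locally in $L^1$. As they have norm 1, they converge weakly, contradicting Theorem 1. □

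Thus no estimator restricted to diagonal GMTMs is consistent for such a potential, however the model order grows with the data.

### B. Short lag times

For short lags the gap can be bounded explicitly. Let $de$ be the uniform probability measure on the unit sphere, and write $a_+=\max(a,0)$.

**Theorem 3.** *For $V$ as in Sec. II,*

$$\liminf_{\tau\to0}\frac{\mathcal K(\tau)}{\tau^6}\ \ge\ \frac{d(d+2)}{57600}\iint\left(\partial_e^4U(c)\right)_+^2\,\pi(c)\,dc\,de. \tag{11}$$

*The right side vanishes only if $V$ is quadratic.*

*Proof.* See the supplementary material, Sec. G. □

## V. APPLICATIONS

### A. Two-well diffusion

The one-dimensional test system of Ref. 3 has potential $(x^2-1)^2+x/4$ and noise amplitude $\sqrt{2/\beta}$. The coordinate $\sqrt\beta\,x$ brings it to the form (1). The fourth derivative of $U$ in that coordinate is $96\beta^{-1}(15x^2-2)$. Theorem 3 gives

$$\liminf_{\tau\to0}\tau^{-6}\mathcal K(\tau)\ \ge\ \frac{12}{25\beta^2}\,\mathbb E_\pi\left[(15x^2-2)_+^2\right].$$

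The integrand is positive for $|x|>\sqrt{2/15}$, a region that contains both minima. The defect therefore lies where most of the data are.

### B. Quantum Gibbs states

Let $U$ be smooth and tend to $+\infty$ at infinity. Then $-\Delta+U$ has a smooth positive ground state, and it takes the form (2) after its ground state energy is subtracted.

Suppose that $e^{-\tau H}$ is a positive mixture of projections onto real Gaussian wave functions. Restricting the mixture to increasing compact parameter sets gives operators that increase strongly to $e^{-\tau H}$, with norms tending to 1. Each is a norm limit of finite mixtures. By Theorem 1, $U$ is quadratic.

Consequently, for anharmonic $U$, no choice of centers, widths and weights makes a real Gaussian mixture of the kind used in Ref. 7 exact, at any temperature.

## VI. CONCLUSIONS

Among Brownian dynamics in smooth normalizable potentials with constant diffusion, diagonal GMTMs approximate exactly the Ornstein–Uhlenbeck processes. A sparse prior for GMTMs must therefore leave room for off-diagonal weights, although it may require the weight matrix to be positive semidefinite.

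Two questions remain open:

1. *The size of the gap.* We have not proved an upper bound matching (11), and Corollary 2 is not quantitative at a general lag.
2. *Larger classes.* The proof does not cover position-dependent diffusion or complex Gaussian wave functions.

## SUPPLEMENTARY MATERIAL

In Secs. A–F, $\mathcal S=g(H)$ satisfies the hypotheses of Theorem 2. Positive constants $C$ and $c_0$ may change from line to line.

We use three classical devices. Complexifying one coordinate makes an elliptic equation hyperbolic [13]. An extra variable turns a spectral sum into a solution of one elliptic equation [14]. Logarithmic derivatives of solutions bound the coefficients of a differential equation, as in Wittich's theorem [15].

### A. Smoothness of the kernel

Let $\mathcal G=\sqrt g(H)$. For $h\in L^2$, put

$$v(x,\sigma)=\left[\cosh(\sigma\sqrt H)\,\mathcal Gh\right](x).$$

By (8), all operators $H^j\partial_\sigma^k\cosh(\sigma\sqrt H)\mathcal G$ are bounded, locally uniformly in $\sigma\in\mathbb R$. Interior elliptic estimates show that $v$ is smooth and that

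$$(\Delta_x+\partial_\sigma^2)v=Uv,\qquad \|v\|_{C^k(K)}\le C_{k,K}\|h\|_2 \tag{S1}$$

for every $k$ and every compact set $K$.

At $\sigma=0$, this gives a smooth map $\Psi:\mathbb R^d\to L^2$ with $\mathcal Gh(x)=\langle\Psi(x),h\rangle$. Hence $\mathcal S=\mathcal G^2$ has the smooth kernel $s(x,y)=\langle\Psi(x),\Psi(y)\rangle$. Since $\mathcal S$ commutes with $H$,

$$(\Delta_x-\Delta_y)s=\big(U(x)-U(y)\big)s. \tag{S2}$$

### B. The mixing measure

**Lemma 1.** *There is a finite nonzero measure $\nu$ on $\Theta$ such that (6) holds for all $x,y$. Moreover,*

$$\int\chi(c)^2e^{-\operatorname{tr}A}\,d\nu\le1\qquad\text{for all }c. \tag{S3}$$

*Proof.* Let $\gamma_x^\epsilon=\mathcal N(\cdot|x,\epsilon I)$. The kernels $\langle\gamma_x^\epsilon,\hat{\mathcal S}_n\gamma_y^\epsilon\rangle$ have the form (6). They are equicontinuous for fixed $\epsilon$, so they converge locally uniformly to $\langle\gamma_x^\epsilon,\mathcal S\gamma_y^\epsilon\rangle$.

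As $\epsilon\to0$, the latter converges locally uniformly to $s$. Indeed, $s$ is continuous, and the part of $\gamma_x^\epsilon$ outside the unit ball about $x$ has $L^2$ norm $O(e^{-c_0/\epsilon})$. A diagonal argument gives finite measures $\nu_n$ whose kernels $k_n$ converge to $s$ locally uniformly.

Fix $c$ and put $\nu_n^c=\chi(c)^2\nu_n$. By (7),

$$(1-e^{-1})\,\nu_n^c\{A_{jj}>\delta^{-2}\}\le k_n(c,c)-k_n(c+\delta e_j,c-\delta e_j).$$

The limit of the right side tends to zero with $\delta$, so the laws of $A$ are tight. Where $A$ is bounded, the values $k_n(c\pm e_j,c\pm e_j)$ bound exponential moments of $b$. Thus $(\nu_n^c)$ is tight for every $c$.

Pass to a subsequence with $\nu_n=\nu_n^0\to\nu$ weakly. Then $\nu_n^c\to\chi(c)^2\nu$ vaguely and, by tightness, weakly. Testing against $e^{-u^\top Au}$ proves (6). Also $\nu\ne0$, because $\mathcal S\phi_1=\phi_1$.

Finally, Jensen's inequality gives $\int\chi\gamma_c^1\,dx\ge\chi(c)e^{-\operatorname{tr}A/2}$. Squaring and integrating bounds the left side of (S3) by $\langle\gamma_c^1,\mathcal S\gamma_c^1\rangle\le1$. □

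The vectors $\Psi(x)\in L^2(\mathbb R^d)$ and $\chi(x)\in L^2(\nu)$ have the same inner products. There is therefore a partial isometry $J$ with

$$\chi(x)=J\Psi(x). \tag{S4}$$

In particular, $x\mapsto\chi(x)$ is smooth in $L^2(\nu)$, and its derivatives agree with the pointwise ones.

**Lemma 2.** *For every $k$, the moment $\int|\theta|^k\chi(c)^2\,d\nu$ is locally bounded in $c$.*

*Proof.* Put $a=A_{jj}$ and $l=(b-Ac)_j$. Then $\partial_j^k\chi(c)=h_k\chi(c)$, where $h_k=a^{k/2}\mathrm{He}_k(l/\sqrt a)$, read as $l^k$ if $a=0$. Consecutive Hermite polynomials have no common zero. By homogeneity,

$$(|l|+\sqrt a)^k\le C_k\,(1+|h_k|+|h_{k+1}|).$$

The claim follows because the derivatives of $\chi$ are locally bounded in $L^2(\nu)$. □

### C. Continuation along lines

Write $x=(x_1,x')$, $a=A_{11}$ and $\zeta=\xi+it$. Let

$$q(x)=\frac{\Delta\chi(x)}{\chi(x)}=(b-Ax)^\top(b-Ax)-\operatorname{tr}A,$$

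and define, wherever the integrals converge,

$$
\begin{aligned}
D(\zeta,\omega,x')&=\int\chi(\zeta,x')\chi(\omega,x')\,d\nu,\\
N(\zeta,\omega,x')&=\int\big[q(\zeta,x')-q(\omega,x')\big]\chi(\zeta,x')\chi(\omega,x')\,d\nu.
\end{aligned}
$$

For real arguments $D>0$, and (S2) reads

$$U(\zeta,x')=U(\omega,x')+N/D. \tag{S5}$$

Take $\omega$ real and $\zeta$ in the sector $\xi<\omega-\sqrt2|t|$. With $c=((\xi+\omega)/2,x')$, Eq. (7) gives

$$|\chi(\zeta,x')\chi(\omega,x')|=\chi(c)^2\exp\left(\tfrac12at^2-\tfrac14a(\xi-\omega)^2\right)\le\chi(c)^2.$$

By Lemma 2, both integrals and all their derivatives converge locally uniformly there. So $D$ and $N$ are smooth in $(\zeta,x')$ and holomorphic in $\zeta$. The sectors exhaust $\mathbb C$ as $\omega\to\infty$. Hence (S5) continues each $U(\cdot,x')$ to a meromorphic function on $\mathbb C$.

Let $\mathcal R\subset\mathbb C\times\mathbb R^{d-1}$ be the open set of points near which this continuation is finite and jointly smooth. We have proved the following.

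**Lemma 3.** *The set $\mathcal R$ contains $\mathbb R^d$. For each $x'$, it omits at most countably many points $(\zeta,x')$.*

### D. A wave equation in the imaginary direction

For real $c$, we have $|\chi(c+ite_1)|^2=e^{at^2}\chi(c)^2$. Define

$$T(c)=\sup\Big\{t\ge0:\int e^{at^2}\chi(c)^2\,d\nu<\infty\Big\},$$

and the cone

$$\Gamma(c,t_0)=\{(c_1+it,x'):\ t\ge0,\ t+|x'-c'|\le t_0\}.$$

**Lemma 4.** *If $\Gamma(c,t_0)\subset\mathcal R$, then $T(c)>t_0$.*

*Proof.* Choose $\epsilon>0$ such that $\Gamma((\xi,c'),t_0+2\epsilon)\subset\mathcal R$ whenever $|\xi-c_1|\le\epsilon$.

Let $f$ be a bounded real function of compact support on $\Theta$, and put $\psi(z)=\int f\chi(z)\,d\nu$. This function is entire. By (S4), its restriction to $\mathbb R^d$ is $\mathcal Gh$, where $h=J^*f$ and $\|h\|_2\le\|f\|_{L^2(\nu)}$. Let $v$ be the corresponding solution of (S1).

With $\xi$ as a parameter, solve the linear wave equation

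$$\partial_t^2F=(\Delta_{x'}+\partial_\sigma^2)F-U(\xi+it,x')F,\qquad F|_{t=0}=v,\quad \partial_tF|_{t=0}=i\partial_\xi v,$$

in the cone $t\ge0$, $t+|(x'-c',\sigma)|\le t_0+2\epsilon$. The coefficient is smooth near this cone, so the solution exists and is smooth in all variables, including $\xi$.

Since $U$ is holomorphic in $\xi+it$, the function $E=(\partial_t-i\partial_\xi)F$ solves the same equation. At $t=0$ we have $E=0$ and

$$\partial_tE=(\Delta_{x'}+\partial_\sigma^2-U+\partial_\xi^2)v=0.$$

By uniqueness, $E=0$. Thus $F(\xi,t,c',0)$ is holomorphic in $\xi+it$. It agrees with $\psi$ at $t=0$, so it equals $\psi(\xi+it,c')$.

Energy estimates in the cone, the Sobolev inequality and (S1) now give

$$\Big|\int f\,\chi\big(c+i(t_0+\epsilon)e_1\big)\,d\nu\Big|\le C\|f\|_{L^2(\nu)},$$

with $C$ independent of $f$. By duality, $\chi(c+i(t_0+\epsilon)e_1)\in L^2(\nu)$. □

### E. Exclusion of poles

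**Lemma 5.** *$T(c)=\infty$ for every $c$.*

*Proof.* **Step 1: semiconcavity.** Let $K\subset\mathbb R^d$ be compact. All sufficiently small cones over $K$ lie in $\mathcal R$. Applying Lemma 4 in each coordinate direction, and then Hölder's inequality, gives $\rho>0$ with

$$\int e^{\rho^2\operatorname{tr}A}\chi(c)^2\,d\nu<\infty\qquad(c\in K). \tag{S6}$$

Let $c\in K$, $|u|<\rho$, $\alpha=|u|^2/\rho^2$ and $0\le t_\pm<T(c\pm u)$. By (7) and the bound $u^\top Au\le|u|^2\operatorname{tr}A$,

$$\chi(c)^2e^{(1-\alpha)a(t_+^2+t_-^2)/2}\le\Big[e^{\rho^2\operatorname{tr}A}\chi(c)^2\Big]^\alpha\prod_\pm\Big[e^{at_\pm^2}\chi(c\pm u)^2\Big]^{(1-\alpha)/2}.$$

Hölder's inequality yields

$$T(c)^2\ge\Big(1-\frac{|u|^2}{\rho^2}\Big)\frac{T(c+u)^2+T(c-u)^2}{2}. \tag{S7}$$

Hence the set where $T$ is finite is both open and closed.

Suppose, for a contradiction, that $T$ is finite everywhere. By (S7) it is locally bounded, and locally

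$$T(c+u)+T(c-u)\le2T(c)+2C|u|^2. \tag{S8}$$

A bounded midpoint concave function on a ball is concave. So $T-C|\cdot|^2$ is locally concave, and $T$ is continuous.

**Step 2: the open set $\Omega=\{(\xi+it,x'):|t|<T(\xi,x')\}$ lies in $\mathcal R$.** Fix $c$ and $0<t_1<t_2<T(c)$. Take a cube with center $c$ and half-side $\delta$, small enough that $T>t_2$ at its vertices $c+u$. For $x$ in the cube and $|t|\le t_1$, Eq. (7) gives

$$|\chi(x+ite_1)|^2\le e^{at_1^2+d\delta^2\operatorname{tr}A}\sum_u\chi(c+u)^2.$$

For small $\delta$, the right side times any power of $|\theta|$ is integrable. This follows from Hölder's inequality, (S6) and Lemma 2.

Therefore $D$ and $N$ are smooth, and holomorphic in $(\zeta,\omega)$, whenever $(\zeta,x')$ and $(\omega,x')$ lie in $\Omega$. Each slice of $\Omega$ at fixed $x'$ is connected and contains the real axis, so (S5) persists there.

Now let $(\zeta_0,x_0')\in\Omega$. Then

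$$D(\zeta_0,\bar\zeta_0,x_0')=\int|\chi(\zeta_0,x_0')|^2\,d\nu>0.$$

By Lemma 3 we can choose $\omega$ near $\bar\zeta_0$ with $(\omega,x_0')\in\mathcal R$ and $D(\zeta_0,\omega,x_0')\ne0$. Equation (S5) shows that $(\zeta_0,x_0')\in\mathcal R$.

**Step 3: a cone that fits under the graph of $T$.** Let $c^*$ minimize $T(c)+|c|/10$. Then

$$T(x)\ge T(c^*)-|x-c^*|/10\qquad\text{for all }x. \tag{S9}$$

Together with (S8), this gives $|T(c^*+u)-T(c^*)|\le|u|/10+2C|u|^2$ for small $u$.

The concave function $T-C|\cdot-c^*|^2$ thus has oscillation at most $2\delta/5+O(\delta^2)$ on $B(c^*,2\delta)$. Its Lipschitz constant on $B(c^*,\delta)$ is at most this oscillation divided by $\delta$. For small $\delta$, it follows that $T$ is $\frac12$-Lipschitz on $B(c^*,\delta)$.

Consequently, every $c\in B(c^*,\delta/4)$ satisfies

$$T(x)\ge T(c)-\tfrac12|x-c|\qquad\text{for all }x. \tag{S10}$$

For $x\in B(c^*,\delta)$, this is the Lipschitz bound. Otherwise $|x-c|\ge3\delta/4$, and (S9) gives

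$$T(x)\ge T(c)-\frac{3\delta}{20}-\frac{|x-c|}{10}\ge T(c)-\frac3{10}|x-c|.$$

By Lemma 3, we can choose such a $c$ so that the whole vertical line $\{(c_1+it,c')\}$ lies in $\mathcal R$. Every other point of $\Gamma(c,T(c))$ has $x'\ne c'$, and by (S10),

$$t\le T(c)-|x'-c'|<T(c_1,x').$$

These points lie in $\Omega\subset\mathcal R$. Lemma 4 now gives $T(c)>T(c)$, a contradiction. □

Lemma 5 holds in every coordinate direction, so (S6) holds for all $\rho$ and $c$. Since $e^{2b\cdot c}=\chi(c)^2e^{c^\top Ac}$, we obtain

$$\int e^{k(|b|+\operatorname{tr}A)}\,d\nu<\infty\qquad\text{for every }k. \tag{S11}$$

Thus $s(z,w)$ is entire on $\mathbb C^{2d}$. Equation (S2) with $w=0$ extends $U$ meromorphically to $\mathbb C^d$, and (S2) then holds on $\mathbb C^{2d}$.

For any $z_0$ we have $s(z_0,\bar z_0)>0$. Choose $w$ near $\bar z_0$ such that $U$ is holomorphic at $w$ and $s(z_0,w)\ne0$. Then (S2) shows that $U$ is holomorphic at $z_0$. Hence **$U$ is entire**.

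### F. Growth of the potential

**Lemma 6.** *Let $F$ be holomorphic near the closed unit polydisc in $\mathbb C^n$, with $|F|\le1$ on it and $F(0)\ne0$. Put $M=2-\log|F(0)|$. For each $j$, the mean of $|\partial_j^2F/F|^{1/4}$ over the torus $|z_1|=\dots=|z_n|=1/8$ is at most $CM$.*

*Proof.* First let $n=1$. By Jensen's formula, $F$ has at most $CM$ zeros $z_k$ in $|z|\le1/2$. Landau's lemma (Ref. 16, Sec. 3.9, Lemma α) states that

$$h=\frac{F'}F-\sum_k\frac1{z-z_k}$$

satisfies $|h|\le CM$ on $|z|\le1/4$. Hence $|h'|\le CM$ on $|z|=1/8$. From $F''/F=(F'/F)'+(F'/F)^2$, we get

$$|F''/F|^{1/4}\le C\Big(M^{1/2}+\sum_k|z-z_k|^{-1/2}\Big),$$

whose mean on that circle is at most $CM$.

For general $n$, apply this in $z_j$ and average over the other variables. The mean of $-\log|F|$ at $z_j=0$ is at most $-\log|F(0)|$, by subharmonicity. □

**Lemma 7.** *$U$ is a polynomial.*

*Proof.* For $R\ge1$, consider the polydisc centered at $(z,w)=(0,9Re_1)$, with radius $R$ in $z_1$ and radius 1 in the other $2d-1$ variables. On it, the Cauchy–Schwarz inequality for $A$ gives

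$$-\tfrac12\operatorname{Re}z^\top Az\le aR^2+d\operatorname{tr}A,\qquad -\tfrac12\operatorname{Re}w^\top Aw\le-40aR^2+41d\operatorname{tr}A.$$

With $\ell=9R+\operatorname{Re}z_1\in[8R,10R]$, it follows that

$$\log|\chi(z)\chi(w)|\le\ell b_1-39aR^2+C(|b|+\operatorname{tr}A).$$

For $c=\frac34\ell e_1$, we have $\frac43\log\chi(c)=\ell b_1-\frac38a\ell^2\ge\ell b_1-39aR^2$. Therefore

$$|\chi(z)\chi(w)|\le\Big[\chi(c)^2e^{-\operatorname{tr}A}\Big]^{2/3}e^{C(|b|+\operatorname{tr}A)}.$$

By Hölder's inequality, (S3) and (S11), we have $|s|\le C$ on the polydisc, uniformly in $R$. Restricting $\nu$ to a compact set of positive mass gives $s(0,9Re_1)\ge c_0e^{-CR^2}$.

After rescaling, Lemma 6 applies with $M\le CR^2$. All radii are at least 1, so (S2) bounds the torus mean of $|U(z)-U(w)|^{1/4}$ by $CR^2$. This function is plurisubharmonic because $U$ is entire. The Poisson integral therefore bounds it pointwise by $CR^2$ on the polydisc shrunk by the factor 16.

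Comparing the points $(\zeta e_1,9Re_1)$ and $(0,9Re_1)$ gives

$$|U(\zeta e_1)-U(0)|\le CR^8\qquad(|\zeta|\le R/16).$$

So $U(\zeta e_1)$ is a polynomial of degree at most 8. After a rotation, the same argument applies to every real direction. The homogeneous Taylor terms of $U$ of higher degree therefore vanish. □

**Lemma 8.** *For any $V$ as in Sec. II, if $U$ is a polynomial of degree at most 2, then $V$ is quadratic.*

*Proof.* After a rotation, $U=\text{const}+\sum_j(\alpha_jx_j^2+\gamma_jx_j)$. By (3), each $\alpha_j\ge0$, and $\alpha_j=0$ forces $\gamma_j=0$. In that case the unique normalized positive null vector $\phi_1$ would be invariant under translation in $x_j$, which is impossible. So $H$ is a harmonic oscillator, and its ground state $\phi_1=e^{-V/2}$ is Gaussian. □

*Proof of Theorem 2.* By Lemmas 7 and 8, it remains to exclude $\deg U=n\ge3$.

In that case the leading form of $U$ is nonnegative by (3), and it is positive at some unit vector $e$. For a small $\epsilon>0$ and all large $R$, we then have $U\ge k^2$ on $B(Re,\epsilon R)$, where $k=c_0R^{n/2}$.

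On this ball, $\Delta\phi_1\ge k^2\phi_1$. Compare the spherical means of $\phi_1$ about $Re$ with the radial solution of $\Delta f=k^2f$. The mean at radius $\rho\le\epsilon R$ is at least

$$\phi_1(Re)\cdot\operatorname*{mean}_{|\omega|=1}e^{k\rho\omega_1}\ \ge\ c_0\,\phi_1(Re)\,e^{k\rho/2}.$$

Since $\|\phi_1\|_2=1$, this implies $\phi_1(Re)\le C\exp(-c_0R^{1+n/2})$.

On the other hand, $\mathcal S\phi_1=\phi_1$ and (6) give

$$\phi_1(x)\ge\int_{|y|\le1}s(x,y)\phi_1(y)\,dy\ge c_0e^{-C|x|^2}.$$

These bounds are incompatible for $n\ge3$. □

### G. Proof of Theorem 3

We use the local short-time expansion of the heat kernel (Ref. 17, Chap. 2). Locally uniformly near the diagonal,

$$s_\tau(x,y)=\mathcal N(x|y,2\tau I)\Big[1+\sum_{j=1}^3\tau^j\alpha_j(x,y)\Big]+O(\tau^{4-d/2}),$$

where the $\alpha_j$ are smooth and symmetric, and $\alpha_1=-\int_0^1U(x+t(y-x))\,dt$.

Put $x=c+\sqrt{\tau z}\,e$ and $y=c-\sqrt{\tau z}\,e$, with $|c|\le\Lambda$ and $0\le z\le\Lambda$. Taylor expansion gives

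$$\log s_\tau=(\text{affine in }z)-\tau^3kz^2+O(\tau^4),\qquad k=\frac{\partial_e^4U(c)}{120}.$$

In these variables, $d\mu=(1+o(1))\,\pi(c)\,dc\,de\,d\gamma(z)$, where $\gamma$ is the Gamma law with shape $d/2$ and scale 1.

For a diagonal model, (7) shows that $\log\hat s$ is convex in $z$. Hence

$$r=(\text{convex in }z)+\tau^3kz^2+O(\tau^4),$$

with a remainder that does not depend on the model.

Let $L$ be the monic quadratic orthogonal to $1$ and $z$ in $L^2([0,\Lambda],\gamma)$. It has two zeros in $(0,\Lambda)$. A convex function minus its chord through these zeros has the same sign as $L$. Therefore

$$\int_0^\Lambda Lr\,d\gamma\ge\tau^3k\|L\|^2-O(\tau^4).$$

For small $|\lambda|$ and all real $r$,

$$e^r-1-r\ \ge\ \lambda r-(1+\lambda)\log(1+\lambda)+\lambda\ =\ \lambda r-\tfrac12\lambda^2+O(|\lambda|^3).$$

Taking $\lambda=\tau^3k_+L(z)$ gives

$$\int_0^\Lambda(e^r-1-r)\,d\gamma\ge\tfrac12\tau^6k_+^2\|L\|^2-O(\tau^7).$$

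Insert this into the middle term of (10), whose integrand is nonnegative. Let $\tau\to0$ and then $\Lambda\to\infty$. The quantity $\|L\|^2$ tends to $d(d+2)/2$, the squared norm of the monic quadratic Laguerre polynomial for $\gamma$. This proves (11).

Finally, suppose that the right side of (11) vanishes, so that $\partial_e^4U\le0$ everywhere for all $e$. The average $\bar U$ on the left of (3) has the same property and is bounded below.

On any line, $\bar U''$ is concave. If it were not constant, it would tend to $-\infty$ in one direction, and so would $\bar U$. Hence $\partial_e^3\bar U=0$ for all $e$. Letting $\eta^2$ concentrate at the origin shows that $U$ has degree at most 2, and Lemma 8 applies. □

---

[1] J.-H. Prinz *et al.*, J. Chem. Phys. **134**, 174105 (2011).

[2] F. Noé and F. Nüske, Multiscale Model. Simul. **11**, 635 (2013).

[3] H. Wu and F. Noé, "Gaussian Markov transition models of molecular kinetics," J. Chem. Phys. **142**, 084104 (2015).

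[4] A. Mardt, L. Pasquali, F. Noé, and H. Wu, "Deep learning Markov and Koopman models with physical constraints," arXiv:1912.07392.

[5] P. Diaconis, K. Khare, and L. Saloff-Coste, Stat. Sci. **23**, 151 (2008).

[6] R. H. Mena and S. G. Walker, Metron **67**, 303 (2009).

[7] P. A. Frantsuzov and V. A. Mandelshtam, J. Chem. Phys. **121**, 9247 (2004).

[8] R. L. Hudson, Rep. Math. Phys. **6**, 249 (1974).

[9] A. Mandilara, E. Karpov, and N. J. Cerf, "Extending Hudson's theorem to mixed quantum states," arXiv:0808.2501.

[10] R. Filip and L. Mišta, Jr., Phys. Rev. Lett. **106**, 200401 (2011).

[11] A. Ramkumar, Y. Cai, Y. Tong, and J. Jiang, "High-temperature fermionic Gibbs states are mixtures of Gaussian states," arXiv:2505.09730.

[12] Z. Han, Y. Zhao, and Z.-W. Liu, "Weakly interacting fermionic Gibbs states are Gaussian mixtures and classically simulable," arXiv:2609.35159.

[13] P. R. Garabedian, *Partial Differential Equations* (Wiley, 1964), Chap. 16.

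[14] D. Jerison and G. Lebeau, "Nodal sets of sums of eigenfunctions," in *Harmonic Analysis and Partial Differential Equations* (University of Chicago Press, 1999).

[15] I. Laine, *Nevanlinna Theory and Complex Differential Equations* (de Gruyter, 1993), Chap. 4.

[16] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. (Oxford University Press, 1986).

[17] N. Berline, E. Getzler, and M. Vergne, *Heat Kernels and Dirac Operators* (Springer, 1992).
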